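# Selection Bias Identifies Noisy Feedback: Debiased Recommendation without Anchor Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating data carry two distortions at once: ratings are missing not at random (MNAR), and the recorded ones contain outcome measurement errors (OME). Correcting both requires the error rates. These are currently obtained from anchor points, which are user-item pairs whose true rating is certain. We show that the first distortion can identify the second. Let the user and item effects of a logistic propensity model depend on the true rating, and let preferences be an unknown function of latent types that satisfies a generic richness condition. For binary ratings with positive error rates, we prove that the error rates, propensities and true preferences are identified if and only if selectivity varies both across users and across items. No anchors, unbiased ratings, repeated labels or covariates are needed. Identification extends to any number of rating levels and to individually corrupted users and items. We then construct a polynomial-time estimator of the error rates and the true prediction inaccuracy. It is root-$n$ consistent and asymptotically normal with polylogarithmically many ratings per user and item, and its variance matches a local minimax lower bound.

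## 1 Introduction

A recommender system should be judged by how well it predicts true preferences over all user-item pairs. The available data are a self-selected sample of imperfect reports. Inverse-propensity-scoring (IPS) and doubly robust (DR) estimators address the selection [24, 27], and surrogate losses address the reporting errors [22].

Li et al. [17] combined these tools. They defined the *true prediction inaccuracy* and gave estimators that are unbiased for it when the error rates are known. To find the rates they assume *weak separability*: some pairs are liked with probability one and others with probability zero. They name this assumption, and the need for accurate error rates, as limitations, and ask for other routes to identification.

Two obstacles stand in the way. First, a 90% chance of a positive report may reflect a certain preference with 10% noise, or an uncertain preference with none. Second, the propensities in [17] depend only on features, whereas people often choose to rate an item because they like it. Selection then depends on a variable that is never observed, even for rated pairs.

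We show that the second obstacle removes the first. Correct inverse propensity weights have mean one at every pair. If preferences are more complex than the selection mechanism, this requirement determines the weights. The weight of a *reported* rating is a linear combination of the inverse propensities of the *true* ratings, with coefficients from the inverse noise matrix. When selectivity varies across users and items, this combination can be undone in only one way.

Our contributions are the following.

- We describe all models that generate the same data. For binary ratings this gives a necessary and sufficient condition for identification without anchors (Theorem 3.4).
- We identify user-specific and item-specific noise matrices when an unknown majority of users and items share one noise matrix (Theorem 3.5).
- We give root-$n$ estimators and confidence intervals for the error rates and the true prediction inaccuracy from one sparse matrix, and a learning guarantee (Theorem 3.6, Corollary 3.8).
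- We prove that the asymptotic variance is optimal, including its constant (Theorem 3.7).

## 2 Preliminaries

### 2.1 Task Formulation

There are $N$ users, $M$ items and a fixed number $K$ of rating levels. A pair $(u,i)$ has a true rating $r^*_{ui}$, a reported rating $r_{ui}$ and an observation indicator $o_{ui}$. We see $r_{ui}$ only if $o_{ui}=1$. We write $\operatorname{av}$ for the average over all pairs and $\mathbf e_s$ for a coordinate vector. Products $\circ$ and quotients of vectors are coordinatewise, and $|\cdot|$ is the Euclidean or Frobenius norm.

The noise matrix is $T_{ts}=\mathbb P(r_{ui}=t\mid r^*_{ui}=s,o_{ui})$. It is invertible, and $S=T^{-1}$ also has unit column sums. To name the true classes, we require that every nontrivial column permutation of $T$ lowers its trace. For binary ratings with error rates $\rho_{01},\rho_{10}$, this says $\rho_{01}+\rho_{10}<1$.

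A fixed prediction model incurs a bounded loss $\ell^s_{ui}$ when the true rating is $s$. Its true prediction inaccuracy is $\mathcal P^*=\operatorname{av}(\ell^{r^*})$.

### 2.2 Existing Estimators

Given propensities $\hat p_{ui}$ and imputed errors $\bar e_{ui}$, the OME-DR estimator of [17] is

$$
\operatorname{av}\Big[\frac{o}{\hat p}\,\ell^\top S\mathbf e_r+\Big(1-\frac{o}{\hat p}\Big)\bar e\Big].
$$

The case $\bar e=0$ is OME-IPS. Both need $S$. If weak separability fails, the matrix read from extreme report probabilities is in general wrong, however large the sample.

## 3 Methodology

### 3.1 Task Formulation under Rating-Dependent Selection

Users and items have unobserved types $x_u\in\mathcal X$ and $y_i\in\mathcal Y$. These are compact metric spaces with probability measures $\mu,\nu$ of full support. Pairs are independent, and

$$
\mathbb P(r^*_{ui}=s)=\eta^s(x_u,y_i),\qquad
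\mathbb P(o_{ui}=1\mid r^*_{ui}=s)=\frac{p}{p+a^s(x_u)\,b^s(y_i)}. \tag{1}
$$

The functions $\eta$, $a>0$ and $b>0$ are continuous and unknown. The propensity equals $\operatorname{sigmoid}(\beta_u^s+\gamma_i^s)$, so it has one user effect and one item effect per true rating. The number $p$ sets the sparsity. Constant factors can be moved into $a$, so we treat $p$ as known.

Define vectors in $\mathbb R^K$ by

$$
Y=\frac{o}{p}\mathbf e_r,\qquad \omega=a\circ b+p\mathbf 1,\qquad Z=\mathbb EY=T(\eta/\omega),\qquad w=S^\top\omega .
$$

The function $Z$ specifies the law of the data. The weights $w$ satisfy the *balance equation*

$$
w^\top Z=1\quad\text{at every pair}. \tag{2}
$$

### 3.2 Identification of the Error Parameters

A function has *finite rank* if it is a finite sum of products $f(x)g(y)$ of measurable functions. Sums and products of such functions have finite rank.

**Definition 3.1.** Preferences are *rich* if every vector $F$ of finite-rank functions with $F^\top\eta=0$ a.e. vanishes a.e. Selection is *heterogeneous* if $a^1,\dots,a^K$ are linearly independent and no two of $b^1,\dots,b^K$ are proportional, or if this holds with $a$ and $b$ exchanged.

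For binary ratings, heterogeneity says that neither $a^1/a^0$ nor $b^1/b^0$ is constant. That is, the effect of liking on the odds of rating varies across users and across items. Richness holds for logistic matrix factorization, and it is generic.

**Proposition 3.2 (Richness).** *Let $\xi(x),\zeta(y)\in\mathbb R^d$ have Lebesgue densities under $\mu,\nu$. Let $W_1,\dots,W_K$ be distinct matrices, let $\eta_0>0$ be measurable, and put $\eta^s\propto\eta_0^s\exp(\epsilon\,\xi^\top W_s\zeta)$. Then $\eta$ is rich for almost every $\epsilon\in\mathbb R$. If each $\eta_0^s$ has the form $f^s(x)g^s(y)$, then $\eta$ is rich for every $\epsilon\ne0$.*

The rest of this subsection also holds for the formal limit $p=0$.

**Lemma 3.3 (Uniqueness of Weights).** *Let $\eta$ be rich. If $w'$ is a vector of finite-rank functions with $w'^\top Z=1$ a.e., then $w'=w$ a.e.*

*Proof.* Put $F^s=\big(T^\top(w'-w)\big)^s\prod_{t\ne s}\omega^t$. This has finite rank, and $F^\top\eta=(w'-w)^\top Z\prod_t\omega^t=0$. So $F=0$, and $T$ is invertible. ∎

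Call a model $(\eta',a',b',T')$ *equivalent* to the true one if it has the same $Z$ a.e. Its functions need only be measurable, and $\eta'$ need not be rich.

**Theorem 3.4 (Identification).** *Let $\eta$ be rich.*

*(a) The equivalent models are exactly the valid models of the form*

$$
T'=TE,\qquad a'\circ b'=E^\top(a\circ b),\qquad \eta'=\omega'\circ E^{-1}(\eta/\omega),
$$

*where $E$ is invertible with unit column sums.*

*(b) If selection is heterogeneous, then $E=I$. Thus $T$, the propensities and $\eta$ are identified.*

*(c) Suppose $T$ has positive entries, and $a^s\propto a^t$ or $b^s\propto b^t$ for some $s\ne t$. Then there is a continuum of equivalent models with rich preferences, distinct noise matrices and distinct population shares of rating $t$.*

*In particular, for $K=2$ and positive error rates, identification holds if and only if selection is heterogeneous.*

*Proof.* (a) An equivalent model satisfies (2), so $w'=w$ by Lemma 3.3. With $E=ST'$ this reads $\omega'=E^\top\omega$. Since $E^\top\mathbf 1=\mathbf 1$, we get $a'\circ b'=E^\top(a\circ b)$. Also $\eta'=\omega'\circ S'Z$, which is the stated formula. Conversely, these formulas give $Z'=Z$.

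(b) By symmetry, assume the $a^s$ are linearly independent. For each $t$,

$$
a'^t(x)\,b'^t(y)=\sum_sE_{st}\,a^s(x)\,b^s(y).
$$

Apply in $x$ a linear functional that is one on $a^s$ and zero on the other coordinates of $a$. This shows that $E_{st}b^s$ is a multiple of $b'^t$. No two of the $b^s$ are proportional, so each column of $E$ has one nonzero entry, which equals one. Hence $E$ is a permutation matrix, and the trace convention gives $E=I$.

(c) Take $E=I+\epsilon(\mathbf e_s-\mathbf e_t)\mathbf e_s^\top$ with small $\epsilon>0$. Only coordinate $s$ of $a\circ b$ changes. It becomes $(1+\epsilon)a^sb^s-\epsilon a^tb^t$, which is again a product of positive functions. The matrix $TE$ is a valid noise matrix.

The inverse $E^{-1}=I-\frac{\epsilon}{1+\epsilon}(\mathbf e_s-\mathbf e_t)\mathbf e_s^\top$ is nonnegative. So $\eta'\ge0$, and $\mathbf 1^\top\eta'=\omega^\top(\eta/\omega)=1$. Moreover

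$$
\eta'^t=\eta^t+\frac{\epsilon}{1+\epsilon}\,\frac{\omega^t}{\omega^s}\,\eta^s,
$$

and richness implies $\eta^s\not\equiv0$. Finally, if $F^\top\eta'=0$ with $F$ of finite rank, then the finite-rank vector $(\prod_j\omega^j)\,E^{-\top}(\omega'\circ F)/\omega$ annihilates $\eta$. Hence $F=0$. ∎

Selection that ignores the true rating falls under (c). This explains why an extra assumption was needed in [17].

Careless users and manipulated items may have their own noise. Identification survives this.

**Theorem 3.5 (Individual Noise).** *Consider models with noise matrix $T_I(y)\,T_0\,T_U(x)$, whose factors are measurable, invertible and column-stochastic. Require that $T_0$ obeys the trace convention, and that $T_U=I$ and $T_I=I$ on unknown sets of measure greater than $1/2$. Suppose $\eta$ is rich, and no nontrivial linear combination of the $a^s$, or of the $b^s$, vanishes on a set of positive measure. Then $Z$ determines $T_0,T_U,T_I,a\circ b$ and $\eta$ a.e.*

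### 3.3 Proposed Estimator

We return to a common noise matrix. Put $n=pNM$ and $k=p\min(N,M)$. Up to constants, $n$ is the expected number of ratings, and $k$ is the smallest expected number for a user or item. We assume the following.

- **(A1)** Preferences are rich and selection is heterogeneous. With the normalization $\int b\,d\nu=\mathbf 1$, a known $C_0$ satisfies $C_0^{-1}\le a^s,b^s\le C_0$ and $|S|\le C_0$.
- **(A2)** For every $x$, the $K$ functions $\eta^s(x,\cdot)$ are linearly independent. The same holds for $\eta^s(\cdot,y)$ for every $y$.
- **(A3)** The empirical measures of $x_1,x_2,\dots$ and $y_1,y_2,\dots$ converge weakly to $\mu$ and $\nu$. As $N,M\to\infty$, we have $p\to0$ and $k/\log^3(NM)\to\infty$.

For $K=2$, (A2) says that no user or item has a constant preference probability. Independent random types satisfy the first part of (A3) almost surely. As an example, take uniform types on $[1/2,1]$, $\eta^1=\operatorname{sigmoid}(xy)$, $a=(1,x)$ and $b=(1,4y/3)$. Then (A1) and (A2) hold, although $\eta^1$ never leaves $[0.56,0.74]$.

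We allow the actual $\eta_{ui},a_u,b_i,T$ to differ from these limiting values by $o(1)$ uniformly. We can then normalize $\operatorname{av}(b)=\mathbf 1$ exactly.

The parameter $\theta=((a_u),(b_i),S)$ lies in the affine space $\Theta$ defined by $\operatorname{av}(b)=\mathbf 1$ and $\mathbf 1^\top S=\mathbf 1^\top$. Its space of directions $\mathcal H$ has dimension $O(N+M)$ and norms

$$
\|\delta\|^2=\operatorname{av}|\delta a|^2+\operatorname{av}|\delta b|^2+|\delta S|^2,\qquad
\|\delta\|_\infty=\max_{u,i}\{|\delta a_u|,|\delta b_i|,|\delta S|\}.
$$

Gradients and adjoints refer to the first norm and to the inner product $\operatorname{av}(FF')$ on arrays.

For a fixed matrix $\Lambda$, the target is

$$
\mathcal T=\langle\Lambda,S\rangle+\operatorname{av}(\ell^\top\eta).
$$

The case $\Lambda=0$ gives $\mathbb E\mathcal P^*$, and $\ell=0$ gives the error parameters. Write $w(\theta)=S^\top\omega$ and $q(\theta)=S^\top(\ell\circ\omega)$. For an array $h$, define at each pair

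$$
\Phi(\theta,h;Y)=\langle\Lambda,S\rangle+q(\theta)^\top Y+h\,\big(1-w(\theta)^\top Y\big).
$$

This has the form of OME-DR, with the inverse propensity placed inside the noise correction. At the true $\theta$, its average is unbiased for $\mathcal T$ for every fixed $h$.

We choose the imputed error $h$ to cancel the effect of estimating $\theta$. Let $[z,z']=\sum_rZ^rz^rz'^r$ at each pair. Let $G$ be the derivative of $w(\theta)^\top Z$ in $\theta$:

$$
(G\delta)_{ui}=(\delta a_u\circ b_i+a_u\circ\delta b_i)^\top SZ_{ui}+\omega_{ui}^\top\,\delta S\,Z_{ui}.
$$

Define

$$
\begin{gathered}
v=[w,w],\qquad J=G^*v^{-1}G,\qquad h^0=[q,w]/v,\qquad \varphi=\nabla_\theta\operatorname{av}\Phi(\theta,h^0;Z),\\
h=h^0+GJ^{-1}\varphi/v,\qquad \chi=q-hw,\qquad V=\operatorname{av}[\chi,\chi].
\end{gathered} \tag{3}
$$

Here $\nabla_\theta$ acts on the first argument only. By construction,

$$
\nabla_\theta\operatorname{av}\Phi(\theta,h;Z)=\varphi-JJ^{-1}\varphi=0. \tag{4}
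$$

### 3.4 Sequential Balancing Approach

The user and item effects are estimated with error of order $k^{-1/2}$. The usual second-order bound for a DR estimator is then $1/k$, which is much larger than $n^{-1/2}$. We therefore solve the balance equation in many steps, each on fresh data.

Let $L=\lceil\log(NM)\rceil$. Choose an integer $B$ with $B/L\to\infty$ and $B^3/k\to0$, for example $B=\lceil k^{1/6}L^{1/2}\rceil$. Put $t_1=L+2$ and $t_2=2L+2$.

**Algorithm 1 (Sequential Balancing).**

1. Assign each pair independently to one of $B$ equally likely folds. Let $m^t_{ui}=B$ if $(u,i)$ is in fold $t$, and $m^t_{ui}=0$ otherwise.
2. From folds 1 and 2, compute pilots $\hat Z$ and $\theta_2$ as in Appendix A.3. Substitute them into (3) to get $\hat G,\hat v,\hat J,\hat h,\hat V$. Put $A=\hat J^{-1}\hat G^*\hat v^{-1}$.
3. For $t=3,\dots,B$, with $\gamma_t=1/\max(1,t-t_2)$, set
$$\theta_t=\theta_{t-1}-\gamma_tA\big(m^t(w(\theta_{t-1})^\top Y-1)\big).$$
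If $t\le t_1$, project the result onto $\{\theta'\in\Theta:\|\theta'-\theta_2\|_\infty\le1\}$.
4. Return $\theta_B$ and
$$\hat{\mathcal T}=\frac1{B-t_2}\sum_{t>t_2}\operatorname{av}\big(m^t\,\Phi(\theta_{t-1},\hat h;Y)\big).$$

For fixed $K$ and $C_0$ the algorithm runs in polynomial time. It uses neither the types nor a model for $\eta$.

### 3.5 Theoretical Analyses

**Theorem 3.6 (Root-$n$ Estimation).** *Assume (A1)–(A3). Then $\|\theta_B-\theta\|=O_P(k^{-1/2})$, and*

$$
\hat{\mathcal T}-\mathcal T=\operatorname{av}\big(\chi^\top(Y-Z)\big)+o_P(n^{-1/2})=O_P(n^{-1/2}).
$$

*Moreover $V=O(1)$ and $\hat V-V=o_P(1)$. If $\liminf V>0$, then*

$$
\sqrt{n/\hat V}\,(\hat{\mathcal T}-\mathcal T)\Rightarrow\mathcal N(0,1).
$$

*When $\Lambda=0$, the same statements hold with $\mathcal P^*$ in place of $\mathcal T$.*

The estimator is linear in $(\Lambda,\ell)$, so the delta method gives confidence intervals for the entries of $T$.

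*Proof Sketch.* We track the largest root mean square error of a fixed unit linear functional of $\theta_t$. The balance equation is linear in each of $a$, $b$ and $S$, so each nonlinear term multiplies errors from different blocks. Such a term is bounded by a small constant times the tracked quantity, with no factor of the dimension. Each step therefore contracts this quantity down to the noise level, and (4) removes what remains. Appendix A.4 gives the details.

**Theorem 3.7 (Optimality).** *Assume (A1)–(A3), and let the limiting $\eta$ and $T$ be strictly positive. For each $D>0$ there is a family of models, with all parameters within $O(n^{-1/2})$ of the true ones, over which every estimator $\tilde{\mathcal T}$ satisfies*

$$
\sup\ n\,\mathbb E(\tilde{\mathcal T}-\mathcal T)^2\ge V-\pi^2/D^2-o(1).
$$

Theorem 3.6 holds along these families with variance $V+o(1)$. So the estimator is asymptotically efficient.

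The bound also shows how weak heterogeneity limits precision. For $K=2$, let $\tau_U^2$ and $\tau_I^2$ be the empirical variances of $a^1_u/a^0_u$ and $b^1_i/b^0_i$. For a constant $c>0$ depending only on $C_0$, the optimal variance for $\rho_{10}$ satisfies

$$
V\ge c\,\frac{(1-\rho_{01}-\rho_{10})^2}{\tau_U^2\,\tau_I^2}. \tag{5}
$$

**Corollary 3.8 (Generalization Bound).** *Assume (A1)–(A3). Let $\mathcal F$ be any class of prediction models with uniformly bounded losses, and let $\hat f$ minimize $\operatorname{av}(q_f(\theta_B)^\top Y)$ over $\mathcal F$. Then*

$$
\mathcal P^*(\hat f)-\inf_{f\in\mathcal F}\mathcal P^*(f)\le2\sup_{f\in\mathcal F}\big|\operatorname{av}(q_f(\theta)^\top Y)-\mathcal P^*(f)\big|+O_P(k^{-1/2}).
$$

The first term is the usual bound for a learner who knows the noise matrix and all propensities. The second does not depend on the complexity of $\mathcal F$.

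## 4 Related Work

### 4.1 Debiased Recommendation

Propensity methods [17, 24, 27] treat selection as ignorable given features, or calibrate it with unbiased ratings. Marlin and Zemel [20] modeled rating-dependent selection jointly with a mixture model for the ratings. Guarantees for nonignorable matrix completion use instrumental covariates [14] or low-rank exponential families [1, 16]. In [1] the parameter matrix is identified only up to a shift. Chen et al. [3] couple low-rank models for the data and the missingness. None of these matrix completion results estimates a misclassification matrix.

Equation (2) is the matrix analogue of the moment equation used with nonresponse instruments and shadow variables [5, 21]. Richness takes the place of their completeness condition, without an observed instrument. The weighting in (3) follows Chamberlain's optimal instruments [2]. The use of fresh folds comes from matrix completion [7], and the steps $\gamma_t$ are those of Robbins–Monro approximation. Our pilot adapts neighborhood smoothing [28].

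### 4.2 Outcome Measurement Error

Noise matrices have been identified from anchors or irreducibility [17, 25], sufficiently scattered class probabilities [18], several measurements [11, 12, 19], and restrictions on the outcome model [10]. Ramalho [23] treats misclassification together with nonignorable nonresponse in parametric binary models. Recently, de Juan et al. [4] obtained a parametric rate up to a bias term, which remains positive when anchors are absent.

The algebra in Theorem 3.4(b) is the classical uniqueness argument for three-way decompositions [9, 13, 15]. What is new is that the decomposed array consists of inverse propensity weights, and that one sparse matrix determines it. We know of no earlier result in which self-selection identifies label noise without a model for preferences.

## 5 Conclusion

Selection that depends on true preferences can reveal the errors in reported ones. We characterized when this happens for binary ratings, gave sufficient conditions for general ratings and individual noise, and constructed an efficient estimator.

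The results rely on the two-way propensity model (1), which excludes user-item interactions in exposure other than through the true rating. Richness excludes preference probabilities of exactly finite rank, such as block models. Theorem 3.5 concerns identification only. The estimation theory is asymptotic, and we report no experiments. A practical pilot and the weakest admissible sparsity remain to be found.

## Appendix A: Proofs

Constants $c,C$ may depend on the limiting model, on $\Lambda$ and on the loss bound, but not on $N,M,p$. We write $Z_\infty=T(\eta/(a\circ b))$ for the limiting mean, so $Z_{ui}=Z_\infty(x_u,y_i)+o(1)$ uniformly.

We use the matrix Bernstein inequality [26, Theorem 6.1.1]. Let $X_j$ be independent centered $d_1\times d_2$ matrices of norm at most $R$. If $\|\sum\mathbb EX_jX_j^*\|$ and $\|\sum\mathbb EX_j^*X_j\|$ are at most $\varsigma^2$, then

$$
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge z\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2}{2\varsigma^2+2Rz/3}\Big).
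$$

### A.1 Richness and Individual Noise

**Proof of Proposition 3.2.** Let $U_1,\dots,U_m$ be a $\mathbb Z$-basis of the additive group generated by the $W_s$. Draw $l$ users and $l$ items independently, and put $z_{uij}=\exp(\epsilon\,\xi_u^\top U_j\zeta_i)$.

A nontrivial integer combination of the numbers $\xi_u^\top U_j\zeta_i$ is a nonzero polynomial in the embeddings. So these numbers are almost surely linearly independent over $\mathbb Q$. A nonzero real polynomial in the $z_{uij}$ is then a nontrivial exponential sum in $\epsilon$, and has finitely many real zeros.

Let $\mathbb F_0$ be the countable field generated by the sampled values of $\eta_0$. By Fubini's theorem, almost every $\epsilon$ has the following property:

(∗) For every $l$, the $ml^2$ numbers $z_{uij}$ are almost surely algebraically independent over $\mathbb F_0$.

In the product case we can absorb $f^sg^s$ into $F^s$ and take $\eta_0=\mathbf 1$, so $\mathbb F_0=\mathbb Q$. For fixed $\epsilon\neq0$, a nonzero rational polynomial in the $z_{uij}$ is real analytic in the embeddings. It is not identically zero, since rescaling the $\xi_u$ is the same as changing $\epsilon$. So it is almost surely nonzero, and (∗) holds for every $\epsilon\ne0$.

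Assume (∗), and let $F^\top\eta=0$ with each $F^s$ of rank at most $R$. Adjoin the at most $2KRl$ sampled values of the factors of $F$ to $\mathbb F_0$, giving a field $\mathbb F$. Let $Q$ be the number of sampled pairs with $F\ne0$.

At such a pair, the numbers $\exp(\epsilon\,\xi_u^\top W_s\zeta_i)$ are distinct Laurent monomials in $z_{ui1},\dots,z_{uim}$. Thus $F^\top\eta=0$ is a nontrivial algebraic relation over $\mathbb F$ among these $m$ numbers. Counting transcendence degrees over $\mathbb F_0$ gives

$$
ml^2\le2KRl+ml^2-Q.
$$

Taking expectations gives $l^2\,\mathbb P(F\ne0)\le2KRl$. Let $l\to\infty$. ∎

**Proof of Theorem 3.5.** The noise matrix and its inverse have finite-rank entries. So the proof of Lemma 3.3 gives $w'=w$ for any competing model.

The majority condition provides sets $\mathcal X_0,\mathcal Y_0$ of positive measure on which the individual factors of both models equal $I$. Selection is heterogeneous on $\mathcal X_0\times\mathcal Y_0$. The proof of Theorem 3.4(b) gives $T_0'=T_0$ and, after rescaling, $a'=a$ on $\mathcal X_0$ and $b'=b$ on $\mathcal Y_0$.

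For $x\in\mathcal X_0$ we have

$$
w-p\mathbf 1=\Gamma(y)a(x),\qquad \Gamma(y)=T_I(y)^{-\top}T_0^{-\top}\operatorname{diag}b(y).
$$

The vectors $a(x)$ span $\mathbb R^K$ on every set of positive measure, so $\Gamma'=\Gamma$ a.e. Since $\Gamma(y)^{-1}\mathbf 1=\mathbf 1/b(y)$, this determines $b$, and then $T_I$. Taking $y\in\mathcal Y_0$ likewise determines $T_0^{-\top}T_U(x)^{-\top}\operatorname{diag}a(x)$, hence $a$ and $T_U$. Finally $\eta=\omega\circ T^{-1}Z$. ∎

### A.2 Invertibility of the Information

**Lemma A.1.** *For large $N,M$, the operator $J^{-1}$ exists and is uniformly bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$.*

*Proof.* By (2) and Cauchy–Schwarz, $1\le v\sum_rZ^r$, so $c\le v\le C$. Suppose the first bound fails. Then along a subsequence there are unit vectors $\delta^N$ with $\operatorname{av}(G\delta^N)^2\to0$. We may replace the coefficients of $G$ by their limits, which are continuous in the types.

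Along a further subsequence, $\delta S^N\to\delta S$, and the vector measures $N^{-1}\sum_u\delta a_u^N\,\mathrm{Dirac}(x_u)$ converge weakly. By Cauchy–Schwarz the limit has a density $\delta a\in L^2(\mu)$. In the same way we obtain $\delta b\in L^2(\nu)$ with $\int\delta b\,d\nu=0$. Testing $G\delta^N$ against continuous functions gives $\delta w^\top Z_\infty=0$ a.e., where

$$
\delta w=S^\top(\delta a\circ b+a\circ\delta b)+\delta S^\top(a\circ b).
$$

Lemma 3.3, with $p=0$ and $w'=w+\delta w$, gives $\delta w=0$. With $E=\delta S\,T$ this says

$$
\delta a^t\,b^t+a^t\,\delta b^t+\sum_sE_{st}a^sb^s=0\quad\text{for each }t.
$$

Assume the $a^s$ are independent; the other case is symmetric. Fix $s\ne t$. Apply in $x$ a functional that is one on $a^s$ and zero on the other coordinates of $a$. Apply in $y$ a functional that is one on $b^s$ and zero on $b^t$. This gives $E_{st}=0$. The columns of $E$ sum to zero, so $E=0$ and $\delta S=0$. Integrating over $y$ gives $\delta a=0$, and then $\delta b=0$.

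The cross term in $\operatorname{av}(G\delta^N)^2$ between $\delta a^N$ and $\delta b^N$ has a continuous kernel. By Stone–Weierstrass this kernel is a uniform limit of sums of continuous products, so the cross term tends to zero. Therefore

$$
\operatorname{av}(G\delta^N)^2=\operatorname{av}\big((\eta/a)^\top\delta a^N\big)^2+\operatorname{av}\big((\eta/b)^\top\delta b^N\big)^2+o(1).
$$

By (A2) and compactness, the Gram matrices of $\eta/a$ along each row and of $\eta/b$ along each column are uniformly positive definite. The right side is thus at least $c-o(1)$, a contradiction.

For the second bound, the block of $J\delta$ for user $u$ is a uniformly positive definite matrix times $\delta a_u$, plus $O(\|\delta\|)$. The same holds for items, because the centering needed to stay in $\mathcal H$ contributes $O(\|\delta\|)$. Hence $\|\delta\|_\infty\le C(\|J\delta\|_\infty+\|\delta\|)\le C\|J\delta\|_\infty$. ∎

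Since $\|\varphi\|_\infty\le C$, it follows that $h$, $\chi$ and $V$ are uniformly bounded.

### A.3 The Pilot Estimates

**Lemma A.2.** *In polynomial time, folds 1 and 2 yield $\hat Z$ and $\theta_2\in\Theta$ with $\max_{u,i}|\hat Z_{ui}-Z_{ui}|+\|\theta_2-\theta\|_\infty=o_P(1)$.*

*Proof.* *Step 1: mean square error.* For each $r$, let $\Xi^r=m^1Y^r-Z^r$. Its entries are independent and centered, with size and variance at most $CB/p$. Matrix Bernstein gives

$$
\|\Xi^r\|_{\rm op}/\sqrt{NM}=O_P\big(\sqrt{BL/k}\big)=o_P(B^{-1/2}). \tag{6}
$$

Let $\tilde Z^r$ be a best rank-$B$ approximation of $m^1Y^r$. For every $X$ of rank at most $B$, optimality gives

$$
|\tilde Z^r-Z^r|^2\le|X-Z^r|^2+2\sqrt{2B}\,\|\Xi^r\|_{\rm op}\,|\tilde Z^r-X|.
$$

By Stone–Weierstrass we can choose $X$ with $|X-Z^r|^2=o(NM)$. So $\operatorname{av}|\tilde Z-Z|^2=o_P(1)$. Clip $\tilde Z$ to $[0,2C_0^2]$, which does not increase its error.

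*Step 2: uniform error.* Let $\langle\cdot,\cdot\rangle_M$ be the inner product of rows, averaged over items. Put

$$
d(u,u')=\max_{j\le N}\big|\langle(m^2Y)_u-(m^2Y)_{u'},\tilde Z_j\rangle_M\big|,
$$

where $m^2$ is the mask of fold 2. With probability tending to one, fold 1 occupies at most a fraction $2/B$ of each row. Conditionally on fold 1, Bernstein's inequality and a union bound then show that replacing $m^2Y$ by $Z$ changes every $d(u,u')$ by $o_P(1)$, uniformly.

Fix $\epsilon>0$. By compactness and full support, each row of $Z$ is eventually within uniform distance $\epsilon$ of at least $c_\epsilon N$ rows. This has two consequences. First, by Step 1, every row of $Z$ is $o_P(1)$-close in mean square to some row of $\tilde Z$. Hence, uniformly,

$$
\|Z_u-Z_{u'}\|_M^2\le2d(u,u')+o_P(1).
$$

Second, the $\lceil N/\sqrt B\rceil$ users nearest to $u$ in $d$ have $d(u,u')=o_P(1)$, uniformly. Their rows are therefore close to $Z_u$ in mean square. By equicontinuity and full support, they are close uniformly.

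Define item neighborhoods in the same way. Let $\hat Z_{ui}$ be the average of $m^1Y$ over the product of the neighborhoods of $u$ and $i$. The corresponding average of $Z$ is $Z_{ui}+o_P(1)$. The average of $\Xi^r$ is at most $\sqrt{B/(NM)}\,\|\Xi^r\|_{\rm op}$ in absolute value, which is $o_P(1)$ by (6).

*Step 3: a small seed.* Let $l=\lceil\log L\rceil$. Consider column-stochastic $T'$ and vectors $(a'_u,b'_i)_{u,i\le l}$ that obey the bounds in (A1). A $1/l$-net of this set has $e^{O(l\log l)}=(NM)^{o(1)}$ points. Minimize $\max_{u,i\le l}|w_{ui}'^\top\hat Z_{ui}-1|$ over the net. Then permute the classes to maximize the trace of $T'$.

It suffices to prove consistency along deterministic sequences with $\max|\hat Z-Z|\to0$. Along these, the minimum tends to zero. The nonempty compact subsets of a compact metric space form a compact space in Hausdorff distance [8, Theorem 4.26]. So we may pass to a subsequence on which $T'$ converges and the sets $\{(x_u,a'_u)\}_{u\le l}$ and $\{(y_i,b'_i)\}_{i\le l}$ converge. Their limits $\mathfrak A,\mathfrak B$ project onto $\mathcal X,\mathcal Y$, and

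$$
(a'\circ b')^\top S'Z_\infty(x,y)=1\quad\text{for all }(x,a')\in\mathfrak A,\ (y,b')\in\mathfrak B.
$$

Select Borel functions $a'(x),b'(y)$ by taking lexicographic minima. Lemma 3.3 and the proof of Theorem 3.4(b) give $S'=S$. They also give a positive vector $z$ with $a'(x)=z\circ a(x)$ and $b'(y)=b(y)/z$ a.e.

Now take any $(x,a')\in\mathfrak A$. For almost every $y$,

$$
\sum_s\Big(\frac{a'^s}{z^sa^s(x)}-1\Big)\eta^s(x,y)=0.
$$

So $a'=z\circ a(x)$ by (A2). The same argument applies to $\mathfrak B$. Rescale so that the seed values $b_i'$ average to $\mathbf 1$. This removes $z$, and the seed estimates converge uniformly.

*Step 4: all users and items.* For each $u$, regress the constant $1$ on $b_i'\circ S'\hat Z_{ui}$ over $i\le l$. The regressors approach $\eta(x_u,y_i)/a(x_u)$ uniformly, and their Gram matrices are uniformly positive definite. So the coefficients approach $a(x_u)$ uniformly. Treat items in the same way, and rescale so that $\operatorname{av}(b)=\mathbf 1$. ∎

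In particular, the plug-in estimate of $\eta=\omega\circ SZ$ is uniformly consistent.

### A.4 Proof of Theorem 3.6

**A good event.** By Lemma A.2, the coefficients of $\hat G$ and $\hat v$ are uniformly consistent. So $\hat J-J=o_P(1)$ in both operator norms. Lemma A.1 then gives $\max|\hat h-h|=o_P(1)$ and $\hat V-V=o_P(1)$.

We claim that, for some deterministic $\kappa\to0$, the following hold for all $t\ge3$ with probability tending to one.

- **(G1)** All row and column means of $m^t$ are at most 2, and $\|m^t-1\|_{\rm op}\le\kappa\sqrt{NM}$.
- **(G2)** All the pilot errors just listed, and $\|\theta_2-\theta\|_\infty$, are at most $\kappa$.
- **(G3)** $\|I-Am^tG\|\le\kappa$ and $\|\nabla_\theta\operatorname{av}(m^t\Phi(\theta,\hat h;Z))\|\le\kappa$.

Bernstein's inequality gives (G1). In (G3), the row and column bounds of (G1) let us replace estimated quantities by true ones at a cost of $o_P(1)$.

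Write $(G\delta)_{ui}=\langle g_{ui},\delta\rangle$, where $\|g_{ui}\|^2\le C(N+M)$. Then $G^*(m^t/v)G-J$ is the sum of the independent centered operators $(m^t_{ui}-1)g_{ui}g_{ui}^*/(NMv_{ui})$. Both parameters $R$ and $\varsigma^2$ in matrix Bernstein are $O(B/\min(N,M))$. This proves the first part of (G3). By (4), the gradient with $h$ in place of $\hat h$ has mean zero and mean square $O(B/\min(N,M))$. Markov's inequality and a union bound over $t$ prove the second part.

Condition on the fold assignment and on the data in folds 1 and 2, within this event. The remaining folds are independent. Put $\delta_t=\theta_t-\theta$ and $\varepsilon=(B/k)^{1/4}$, so that $B\varepsilon^2\to0$. We repeatedly use the bound $\operatorname{Var}(z^\top Y_{ui})\le C|z|^2/p$.

**Step 1: the iterates stay close.** Call $\delta$ *admissible* if $\|\delta\|\le\varepsilon$, or if both $\|\delta\|_\infty\le2$ and $\|\delta\|\le2\kappa+\varepsilon$. In both cases

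$$
\operatorname{av}\big(m^t|\delta a|^2|\delta b|^2\big)=o(1)\,\|\delta\|^2. \tag{7}
$$

Indeed, the left side is at most $B\|\delta\|^4$ in the first case. In the second it is at most $\|\delta\|^4+4\kappa\|\delta\|^2$, by (G1).

Expand $w(\theta+\delta)^\top Z-1=G\delta+Q(\delta)$. For admissible $\delta$,

$$
|Q(\delta)|\le C\big(|\delta a||\delta b|+|\delta S||\delta a|+|\delta S||\delta b|\big).
$$

Cauchy–Schwarz and (G1) give $\|A(m^tQ)\|^2\le C\operatorname{av}(m^tQ^2)$. Together with (7) and (G3), this yields for large $N,M$

$$
\big\|\delta-A\big(m^t(G\delta+Q(\delta))\big)\big\|\le\|\delta\|/4.
$$

The noise in step $t$ is $A(m^tw(\theta_{t-1})^\top(Y-Z))$. If $\delta_{t-1}$ is admissible, its conditional mean square is at most

$$
\frac{CB(N+M)}n\operatorname{av}\big(m^t|w(\theta_{t-1})|^2\big)\le\frac{CB}k.
$$

Suppose all noise terms so far have norm at most $\varepsilon/2$. The projection is onto a convex set containing $\theta$, so it does not increase $\|\delta_t\|$. By induction, the iterates are admissible, $\|\delta_t\|\le2\kappa4^{2-t}+2\varepsilon/3$ for $t\le t_1$, and $\|\delta_t\|\le\varepsilon$ for $t\ge t_1$. The probability of a first violation at some step is at most $CB^2/(k\varepsilon^2)=C\sqrt{B^3/k}\to0$.

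For $t\ge t_1$ define

$$
\Omega_t=\{\|\delta_j\|\le\varepsilon\text{ for }t_1\le j\le t\},\qquad
\sigma_t^2=\sup_{\|z\|\le1}\mathbb E\big[\langle z,\delta_t\rangle^2\,1_{\Omega_t}\big],
$$

where $z$ is nonrandom. We have shown that $\mathbb P(\Omega_B)\to1$. Testing against coordinate functionals and an orthonormal basis shows that, for every $u$ and $i$,

$$
\mathbb E\big[(|\delta_ta_u|^2+|\delta_tb_i|^2+\|\delta_t\|^2)1_{\Omega_t}\big]\le C(N+M)\sigma_t^2. \tag{8}
$$

**Step 2: a dimension-free remainder bound.** Let $H_{ui}\in\mathbb R^K$ be nonrandom, with $|H_{ui}|\le\alpha_u+\beta_i$ and $\operatorname{av}(\alpha^2+\beta^2)\le C$. Put

$$
F_t(\theta')=\operatorname{av}\big(m^t(H\circ\omega')^\top S'Y\big).
$$

We claim that, uniformly in $t>t_1$ and $H$,

$$
\big\|\big(F_t(\theta_{t-1})-F_t(\theta)-\langle\nabla\mathbb EF_t(\theta),\delta_{t-1}\rangle\big)1_{\Omega_{t-1}}\big\|_{L^2}=o(1)\,\sigma_{t-1}. \tag{9}
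$$

Write $\delta=\delta_{t-1}$ and split $Y=Z+(Y-Z)$. The contribution of $Z$ is the average of $m^t$ times

$$
(H\circ\delta a\circ\delta b)^\top(S+\delta S)Z+\big(H\circ(\delta a\circ b+a\circ\delta b)\big)^\top\delta S\,Z.
$$

This is a sum of boundedly many terms $\operatorname{av}(\Gamma_{ui}\,\delta a^s_u\,X_i)$, or such terms with users and items exchanged. Here $\Gamma$ is nonrandom with $\operatorname{av}\Gamma^2\le CB$, by (G1). The vector $X$ is random, with $\operatorname{av}X^2\le C\varepsilon^2$ on $\Omega_{t-1}$. Cauchy–Schwarz over items gives

$$
\mathbb E\big[\operatorname{av}(\Gamma\,\delta a^sX)^21_{\Omega_{t-1}}\big]
\le\frac{C\varepsilon^2}M\sum_i\mathbb E\Big[\Big(\frac1N\sum_u\Gamma_{ui}\,\delta a_u^s\Big)^21_{\Omega_{t-1}}\Big]
\le CB\varepsilon^2\sigma_{t-1}^2.
$$

The last inequality holds because each inner sum is a nonrandom linear functional of $\delta$.

The contribution of $Y-Z$ is centered given the earlier folds. On $\Omega_{t-1}$ its conditional variance is at most

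$$
\frac{CB^2}n\operatorname{av}\Big[|H|^2\big(|\delta a|^2+|\delta b|^2+|\delta S|^2+|\delta a|^2|\delta b|^2\big)\Big]
\le\frac{CB^2}n\Big(\operatorname{av}\big(\alpha^2|\delta a|^2+\beta^2|\delta b|^2\big)+\|\delta\|^2\Big).
$$

By (8), the expectation on $\Omega_{t-1}$ is at most $C(B^2/k)\sigma_{t-1}^2$. This proves (9).

**Step 3: contraction.** For a unit vector $z$, apply (9) with $H=(\hat G\hat J^{-1}z/\hat v)\mathbf 1$, and use (G3). For $t>t_1$ we obtain

$$
\delta_t=(1-\gamma_t)\delta_{t-1}+\gamma_t(e_t+R_t),\qquad e_t=-A\big(m^tw(\theta)^\top(Y-Z)\big),
$$

where $\|\langle z,R_t\rangle1_{\Omega_{t-1}}\|_{L^2}\le\kappa'\sigma_{t-1}$ for some $\kappa'\to0$. The $e_t$ are independent and centered, and $\operatorname{Var}\langle z,e_t\rangle\le CB/n$.

For $t_1<t\le t_2$ this gives $\sigma_t\le\kappa'\sigma_{t-1}+C\sqrt{B/n}$. After these $L$ steps, $\sigma_{t_2}\le4^{-L}+C\sqrt{B/n}\le C\sqrt{B/n}$.

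For $j\ge1$ we have $j\,\delta_{t_2+j}=\sum_{t=t_2+1}^{t_2+j}(e_t+R_t)$. Hence

$$
j\,\sigma_{t_2+j}\le C\sqrt{jB/n}+\kappa'\sum_{l=0}^{j-1}\sigma_{t_2+l}.
$$

Since $\sum_{l<j}(l+1)^{-1/2}\le2\sqrt j$ and $\kappa'\to0$, induction gives

$$
\sigma_{t_2+j}\le C\sqrt{\frac{B}{n(j+1)}}. \tag{10}
$$

In particular $\sigma_B\le Cn^{-1/2}$, and (8) gives $\|\delta_B\|=O_P(k^{-1/2})$.

**Step 4: the estimator.** Apply (9) with $H=\ell-\hat h\mathbf 1$, and use the second part of (G3). Replacing $\theta_{t-1}$ by $\theta$ in the $t$-th term of $\hat{\mathcal T}$ changes it by $o(1)\sigma_{t-1}$ in $L^2$ on $\Omega_B$. By (10), the average of these changes is $o_P(n^{-1/2})$.

Let $\bar m$ be the average of the $m^t$ over $t>t_2$. Using (2),

$$
\hat{\mathcal T}=\operatorname{av}\big[\bar m(\langle\Lambda,S\rangle+\ell^\top\eta)\big]+\operatorname{av}\big[\bar m\,(q-\hat hw)^\top(Y-Z)\big]+o_P(n^{-1/2}).
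$$

Replacing $\hat h$ by $h$ adds a centered term with variance $O(\kappa^2/n)$.

Now remove the conditioning. The entries of $\bar m$ are independent of each other and of the data, with mean 1 and variance $t_2/(B-t_2)\to0$. Replacing $\bar m$ by 1 therefore costs $o_P(n^{-1/2})$. This proves the expansion.

The summands of $\sqrt n\operatorname{av}(\chi^\top(Y-Z))$ are independent, centered and bounded by $C/\sqrt n$. Their total variance is $V+O(p)$, so Lindeberg's theorem applies. Finally, $\mathcal P^*-\mathbb E\mathcal P^*=O_P((NM)^{-1/2})=o_P(n^{-1/2})$, because $p\to0$. ∎

### A.5 Optimality and Generalization

**Proof of Theorem 3.7.** Put $d=J^{-1}\varphi$, so that $\|d\|_\infty\le C$. For $|\epsilon|\le D/\sqrt n$, define

$$
\theta_\epsilon=\theta+\epsilon d,\qquad
Z_\epsilon=\frac{Z\circ(\mathbf 1+\epsilon\chi)}{w(\theta_\epsilon)^\top\big(Z\circ(\mathbf 1+\epsilon\chi)\big)},\qquad
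\eta_\epsilon=\omega_\epsilon\circ S_\epsilon Z_\epsilon.
$$

The coordinates of $\eta_\epsilon$ sum to one. By strict positivity, this is a valid model for large $n$, and its mean is $Z_\epsilon$.

The denominator has derivative $Gd+[w,\chi]=0$ at $\epsilon=0$, by (3). So $\partial_\epsilon Z_\epsilon=Z\circ\chi+O(|\epsilon|)$. A pair reports $r$ with probability $pZ^r_\epsilon$, and is otherwise missing. The Fisher information for $\epsilon$ is therefore $I(\epsilon)=n(V+o(1))$.

The target equals $\mathcal T_\epsilon=\operatorname{av}\Phi(\theta_\epsilon,h;Z_\epsilon)$. By (4), $\partial_\epsilon\mathcal T_\epsilon=V+o(1)$. Both estimates are uniform in $\epsilon$.

The van Trees inequality [6] applies to a smooth prior that vanishes at the endpoints and has information $I_0$. It bounds the Bayes squared error from below by $(\mathbb E\,\partial_\epsilon\mathcal T_\epsilon)^2/(\mathbb EI(\epsilon)+I_0)$. The squared-cosine prior on our interval has $I_0=\pi^2n/D^2$. Hence $n$ times the maximal risk is at least

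$$
\frac{V^2}{V+\pi^2/D^2}-o(1)\ge V-\frac{\pi^2}{D^2}-o(1).\qquad∎
$$

**Proof of (5).** Take $\ell=0$, and let $\Lambda$ be the derivative of $\rho_{10}=T_{10}$ in $S$. Then

$$
V=\langle\varphi,J^{-1}\varphi\rangle\ge\frac{\langle\varphi,\delta\rangle^2}{\langle\delta,J\delta\rangle}\quad\text{for every }\delta\ne0.
$$

Choose $\delta S=(\mathbf e_1-\mathbf e_0)\mathbf e_0^\top S$ and $\delta a^1=\delta b^1=0$. This gives $\langle\varphi,\delta\rangle=-(1-\rho_{01}-\rho_{10})$. With $\lambda=a^1/a^0$ and $\lambda'=b^1/b^0$,

$$
G\delta=a^0b^0(SZ)^0\big(\lambda\lambda'-1+\delta a^0/a^0+\delta b^0/b^0\big).
$$

The prefactor lies in $[0,1]$. Choose $\delta a^0$ and $\delta b^0$ so that the bracket equals $(\lambda-\operatorname{av}\lambda)(\lambda'-\operatorname{av}\lambda')$. One free constant remains, which we use to make $\operatorname{av}(\delta b^0)=0$. Then $\langle\delta,J\delta\rangle\le2C_0^2\tau_U^2\tau_I^2$ for large $N,M$. ∎

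**Proof of Corollary 3.8.** By Bernstein's inequality, all row and column means of $o/p$ are at most $C$ with probability tending to one. Write $\delta=\theta_B-\theta$. On that event, if $\|\delta\|\le1$, every $f$ satisfies

$$
\big|\operatorname{av}\big((q_f(\theta_B)-q_f(\theta))^\top Y\big)\big|
\le C\operatorname{av}\Big[\frac op\big(|\delta a|+|\delta b|+|\delta S|+|\delta a|^2+|\delta b|^2\big)\Big]\le C\|\delta\|.
$$

This is $O_P(k^{-1/2})$ by Theorem 3.6. The excess risk of an empirical minimizer is at most twice the uniform error of its objective, which gives the claim. ∎
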